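# Counting the Needles: The Label Complexity of Evaluation under Extreme Class Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating the recall or F1 score of a binary classifier to within $\varepsilon$ takes about $1/(\pi\varepsilon^2)$ passively sampled labels when positives occur at rate $\pi$. Adaptive samplers try to reduce this cost by exploiting a model of the labels. We determine how much any such method can save when the model is an arbitrary class of deterministic labelings. Our results are worst-case over test pools and classifiers, for small $\varepsilon$, constant success probability, and prevalence known within a factor of two. The lower bounds assume that the model fixes one positive and one negative point. We give a combinatorial formula $\Lambda$, based on the largest "haystack" in which the model can hide $k$ needles, and show that the optimal number of labels is $\Lambda+1$ up to a factor $O(\log(1/\varepsilon))$. This factor depends on neither the model nor the imbalance. Remaining accurate when the model errs on an unknown mass $\nu\le\pi/2$ adds a term of order $1/(\pi\varepsilon)+\nu/(\pi\varepsilon)^2$. As $\pi\to0$, every correct model either removes the dependence on imbalance or has cost $\Theta(\min\{\sqrt{d_0},1/\varepsilon\}/(\pi\varepsilon))$, where $d_0$ is a dimension that we identify. The upper bounds are attained by an adaptive importance sampler, which need not be computationally efficient.

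## 1 Introduction

In record linkage, fraud detection and rare-disease screening, almost every item in a test pool is negative. The recall of a classifier depends on the few positives it has missed, and an annotator who inspects random items will seldom meet one. The usual remedy is to bring a model of the labels to the evaluation. As labels arrive, the model is updated and used to decide where to look next.

Marchant and Rubinstein [16] developed this idea into a general framework based on adaptive importance sampling. They proved consistency and a central limit theorem, and showed that a Dirichlet-tree model learns the variance-minimizing proposal for a deterministic oracle. Their optimality result concerns a limit in which every label in the pool is eventually observed, and it compares importance samplers only with each other. It leaves open the question that motivates the framework: *for a given model and a given imbalance, how many labels does evaluation require?*

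Answering this question requires a lower bound that holds for every model. The standard lower bounds for estimating a total assume independent labels [6], or rely on a family of independent perturbations [1]. A general model offers neither. Its labels may be so dependent that a few queries locate the remaining positives, or reveal how many there are without locating them.

In this paper we answer the question for every class $\mathcal H$ of binary labelings, in the worst case over test pools. Let $s_k^0$ be the size of the largest list of otherwise negative points in which $\mathcal H$ can hide at least $k$ positives, in the sense of Definition 2. Let $s_k^1$ be the same quantity with the labels exchanged. In the setting of Section 2.1, the cost of evaluation is governed by

$$
\Lambda=\max_{1\le k\le\varepsilon^{-2}}\max\left\{\min\Big(s_k^0,\frac{\sqrt k}{\pi\varepsilon}\Big),\ \min\Big(s_k^1,\frac{\sqrt k}{\varepsilon}\Big)\right\}.\tag{1}
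$$

We prove three results.

- If the model is correct, the optimal cost is $\Lambda+1$ up to a factor $O(\log(1/\varepsilon))$ (Theorem 1). At fixed precision, this determines the dependence on the model and the imbalance up to a constant.
- If the estimate must remain accurate when the model is wrong, the additional term has order $1/(\pi\varepsilon)+\nu/(\pi\varepsilon)^2$ at misspecification $\nu\le\pi/2$. One procedure attains it without knowing $\nu$ (Theorem 2).
- For a fixed model and precision, the logarithm disappears under sufficiently extreme imbalance. The cost under a correct model either stays bounded or grows linearly in $1/\pi$, with a coefficient that we determine up to an absolute constant (Corollary 3).

The lower bounds cover all adaptive procedures, biased or unbiased. Proofs are given in the appendices.

## 2 Preliminaries

Section 2.1 defines the evaluation problem, and Section 2.2 defines the numbers in (1). Logarithms are natural. The symbols $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

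### 2.1 Problem formulation

A *test pool* is a known, finitely supported distribution $p$ on a feature space $\mathcal X$. Querying a point $x$ in its support returns a label $Y\in\{0,1\}$ from an *oracle*. The label equals 1 with probability $\eta(x)$, independently across queries. The *prevalence* is $\mu=\mathbb E[Y]$, where $X\sim p$. We call an oracle *admissible* if $\pi\le\mu\le2\pi$. Throughout, $\pi\in(0,1/2]$ is known and $0<\varepsilon\le\varepsilon_0$ for an absolute constant $\varepsilon_0$.

The system under evaluation is any known classifier $f:\mathcal X\to\{0,1\}$. The target $G$ is its recall or its F1 score, and all results hold for either choice. Both have the form $G=R_1/R_2$ with $R_1=\mathbb E[Yf(X)]$. For recall $R_2=\mathbb E[Y]$, and for F1 score $R_2=\mathbb E[(Y+f(X))/2]$. Since $R_1\le R_2$ and $R_2\ge\pi/2$,

$$
\max_i|\hat R_i-R_i|\le\pi\varepsilon/8\quad\Longrightarrow\quad|\hat R_1/\hat R_2-G|\le\varepsilon.\tag{2}
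$$

A procedure may randomize and choose its queries adaptively. It is *accurate* for an oracle if its output is within $\varepsilon$ of $G$ with probability at least $2/3$. Passive sampling is accurate with $C/(\pi\varepsilon^2)$ labels, because $Y$ and $Yf(X)$ have variance at most $2\pi$ and $\mathbb E[f(X)]$ is known.

A *label model* is a nonempty class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. It need not contain $f$. The *misspecification* of an oracle is $\inf_{h\in\mathcal H}\Pr(h(X)\ne Y)$, which accounts for both model error and annotator noise.

We assume there are points $x^+$ and $x^-$ that every $h\in\mathcal H$ labels 1 and 0 respectively. They allow a hard instance to be padded to a prescribed prevalence, and are used only in the lower bounds. Such points can be adjoined to any model, and we do so tacitly in examples.

**Definition 1 (Label complexity).** Let $N(\varepsilon,\pi)$ be the least $n$ such that, for every $p$ and $f$, some procedure with at most $n$ queries is accurate for all admissible oracles $\eta\in\mathcal H$.

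A procedure is *robust* if it is accurate for all admissible oracles, whether or not they belong to $\mathcal H$. Let $N^*(\varepsilon,\pi,\nu)$ be the infimum over robust procedures of the worst expected number of queries. The worst case is taken over $p$, $f$ and admissible oracles with misspecification at most $\nu$.

### 2.2 Haystack numbers

Fix a *background* label $b\in\{0,1\}$ and a finite list of points, with repetitions allowed. The *needles* of a labeling are the positions labeled $1-b$. A set of positions is *realized* if it is exactly the set of needles of some $h\in\mathcal H$.

**Definition 2 (Haystack numbers).** A list of $m\ge20k$ points is a *$k$-needle haystack on background $b$* if at least $2^{-k}\binom mk$ of its $k$-sets are realized. Let $s_k^b$ be the supremum of the sizes of haystacks on background $b$ with at least $k$ needles, or 0 if there are none. Let

$$d_0=\sup\{k:s_k^0=\infty\},$$

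with $d_0=0$ if this set is empty.

The numbers $s_k^b$ are nonincreasing in $k$. A haystack of size $m$ with at least $k$ needles carries at least $(m/2k)^k$ labelings. Sauer's lemma therefore shows that $d_0$ is at most the VC dimension.

The realized positions of a one-needle haystack form a star set centered at a constant labeling [7, 8]. For larger $k$, the definition imposes no product structure. It allows all but an exponentially small fraction of the needle configurations to be forbidden.

## 3 The label complexity of evaluation

We begin with the case in which the model can be trusted. Let $\Lambda$ be as in (1).

**Theorem 1 (Correct model).** *In the setting of Section 2.1, every label model satisfies*

$$c\Lambda-1\ \le\ N(\varepsilon,\pi)\ \le\ C(\Lambda+1)\log(1/\varepsilon).$$

*The upper bound is attained with $O(\log(1/\varepsilon))$ batches of queries.*

The two backgrounds enter (1) differently because a haystack of negatives can fill the pool, whereas a haystack of positives has mass $O(\pi)$. The restriction $k\le\varepsilon^{-2}$ has a similar origin. A count of $k$ needles fluctuates by about $\sqrt k$, which is a negligible relative error for larger $k$.

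An evaluator may be unwilling to let correctness depend on the model. The next result gives the price of this guarantee.

**Theorem 2 (Arbitrary oracle).** *In the setting of Section 2.1, for every label model and every $0\le\nu\le\pi/2$,*

$$
c\left(\Lambda+\frac1{\pi\varepsilon}+\frac{\nu}{\pi^2\varepsilon^2}\right)\le N^*(\varepsilon,\pi,\nu)\le C\left(\Lambda\log\frac1\varepsilon+\frac1{\pi\varepsilon}+\frac{\nu}{\pi^2\varepsilon^2}\right).
$$

*A single robust procedure attains the upper bound for all $\nu$, with $O(\log(1/\varepsilon))$ batches.*

At $\nu=\pi/2$ the lower bound already has the order of the passive cost. Thus a model can improve on the passive rate, in the worst case, only if its error is small relative to the minority class.

**Corollary 3 (Extreme imbalance).** *For every $\mathcal H$ and $\varepsilon\le\varepsilon_0$ there is $\bar\pi>0$ such that, for all $\pi\le\bar\pi$ and $0\le\nu\le\pi/2$,*

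$$N^*(\varepsilon,\pi,\nu)\asymp\frac{1+\min\{\sqrt{d_0},1/\varepsilon\}}{\pi\varepsilon}+\frac{\nu}{\pi^2\varepsilon^2}.$$

*If $d_0\ge1$, then $N(\varepsilon,\pi)\asymp\min\{\sqrt{d_0},1/\varepsilon\}/(\pi\varepsilon)$ for $\pi\le\bar\pi$. If $d_0=0$, then $N(\varepsilon,\pi)$ is bounded uniformly in $\pi$.*

**Example 1 (Thresholds).** Suppose the label is an unknown threshold function of a real score. A list has at most one realized $k$-set, so $\Lambda=0$. A suitable pool admits $c/\varepsilon$ values of $G$ separated by more than $2\varepsilon$, and each query returns one bit. Hence $N\asymp\log(1/\varepsilon)$, and the logarithm in Theorem 1 cannot be deleted.

**Example 2 (Linear models).** Let $\mathcal H$ be the halfspaces in $\mathbb R^d$, with $d\ge2$. On the curve $(t,t^2,\dots,t^d)$, the inequality $\prod_{i\le k}(t-t_i)^2\le0$ realizes any set of $k\le d/2$ points. Theorem 1 gives the lower bound in

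$$N(\varepsilon,\pi)\asymp\frac{\min\{\sqrt d,1/\varepsilon\}}{\pi\varepsilon}.$$

For the upper bound, the one-inclusion predictor [9] has expected error $O(d/n)$ after $n$ passive labels. Correcting it with $n$ more passive labels, as in (4) below, gives mean squared error $O(d/n^2)$ for each $R_i$. Use this or passive sampling, whichever is cheaper.

**Example 3 (Familiar parameters do not suffice).** The following models on an infinite domain all have VC dimension $d$ and infinite star number. Take $d\le\varepsilon^{-2}$.

| Label model | $d_0$ | $N(\varepsilon,\pi)$ as $\pi\to0$ |
|---|---|---|
| At most $d$ positives | $d$ | $\Theta(\sqrt d/(\pi\varepsilon))$ |
| Any labels on $d-1$ fixed points, at most one other positive | $1$ | $\Theta(1/(\pi\varepsilon))$ |
| At most $d$ negatives | $0$ | bounded |

The upper bounds on $d_0$ in the last two rows follow by counting. The second model has at most $2^{d-1}(m+1)$ labelings on a list of size $m$. The third has at most $2^{d+k}$ labelings on any list with a realized $k$-set on background 0.

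## 4 A near-optimal adaptive importance sampler

Our procedure predicts the labels in stages. Each stage commits to predictions on a constant fraction of the remaining mass, in expectation, and defers the rest. The prediction errors are then corrected by importance sampling. The main task is to show that the haystack numbers control the errors made at each stage.

### 4.1 Predicting with abstentions

For an integer $r\ge20$, define

$$\kappa_b(r)=\max\{1\le k\le r/20:\ s_k^b\ge r\},$$

with $\kappa_b(r)=0$ if the set is empty.

Fix a list of $m=8r$ points and an integer *tolerance* $j\ge0$. Let $\mathcal Y_j\subseteq\{0,1\}^m$ consist of the labelings within Hamming distance $j$ of the restriction of some $h\in\mathcal H$. Join two members of $\mathcal Y_j$ if they differ in one position. This is the one-inclusion graph [9].

A *marking* assigns each edge a prediction in $\{0,1\}$ or an abstention. A prediction is a *mistake* for the endpoint that has the other label in the differing position. We write $|y|$ for the number of ones in $y$.

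**Lemma 4 (Marking).** *There is a marking in which every $y\in\mathcal Y_j$ is incident to at most $7m/8$ abstentions, and has at most*

$$C\big(j+\kappa_0(r)+\kappa_1(r)\mathbf 1\{|y|\ge m/4\}\big)$$

*mistakes.*

The proof, in Appendix A, marks edges greedily. If the process gets stuck, the remaining graph contains enough alternating walks to form a haystack.

### 4.2 The sampler

The procedure has a *trusting* mode for Theorem 1 and a *robust* mode for Theorem 2. Fix in advance a marking from Lemma 4 for each ordered list and tolerance. Let $T=\lceil32\log(1/\varepsilon)\rceil$.

**Algorithm 1.** The inputs include integer stage sizes $r_0,\dots,r_{T-1}\ge20$ and a final sample size $n$.

1. In robust mode, let $U_0$ be the whole pool. In trusting mode, let $U_0$ consist of the pool points labeled 1 by some $h\in\mathcal H$ of prevalence at most $2\pi$. Write $w_t=p(U_t)$.

2. For $t=0,\dots,T-1$, put $m=8r_t$. If $U_t$ is empty, set $U_{t+1}=\varnothing$. Otherwise:
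   - In trusting mode, set $j=0$. In robust mode, label $m$ independent draws from $p(\cdot\mid U_t)$, and let $j$ be one plus their Hamming distance from $\mathcal H$.
   - Label $m-1$ fresh draws from $p(\cdot\mid U_t)$, and choose a uniform slot $I\in\{1,\dots,m\}$.
   - For each $x\in U_t$, insert $x$ at slot $I$ and consider its two possible labels. If both completions lie in $\mathcal Y_j$, follow the mark on their edge. Otherwise, abstain in robust mode, and predict according to the unique completion in $\mathcal Y_0$ in trusting mode.
   - Record the predictions as $\hat y(x)$, and let $U_{t+1}$ be the set of abstentions.

3. Set $\hat y=0$ wherever no prediction was made. With $\psi(w)=w^{-1/2}+\pi/(\pi+w)^2$, define a proposal on $U_0$ by
$$
q(x)\propto\begin{cases}p(x)\,\psi(w_t),&x\in U_t\setminus U_{t+1},\ t<T,\\ p(x)/w_T,&x\in U_T.\end{cases}\tag{3}
$$

4. Label $n$ independent draws from $q$. For a loss $\ell$ with values in $[0,1]$, estimate $R=\mathbb E[\ell(X,Y)]$ by
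$$
\hat R=\sum_xp(x)\ell(x,\hat y(x))+\frac1n\sum_{i=1}^n\frac{p(X_i)}{q(X_i)}\big[\ell(X_i,Y_i)-\ell(X_i,\hat y(X_i))\big].\tag{4}
$$

Equation (4) is the difference estimator of survey sampling [4]. Given the earlier stages, it is unbiased in robust mode, and also in trusting mode for an admissible oracle in $\mathcal H$. Its conditional variance is at most $V/n$, where

$$V=\mathbb E_{X\sim q}\Big[\frac{p(X)^2}{q(X)^2}\mathbf 1\{Y\ne\hat y(X)\}\Big].$$

The first term of $\psi$ prevents the effect of misspecification from accumulating over stages. The second directs labels to regions of mass about $\pi$, where haystacks on a positive background matter.

**Proposition 5 (Variance).** *Consider an admissible oracle with misspecification at most $\nu$. In trusting mode, assume it belongs to $\mathcal H$ and put $\theta=0$. In robust mode, put $\theta=1$. Then $p/q\le4$ on $U_0$, and*

$$
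\mathbb E V\le C\left[\sum_{t<T}\Big(\frac{15}{16}\Big)^t\frac{\kappa_0(r_t)+\theta}{r_t}+\pi^2\max_{t<T}\frac{\kappa_1(r_t)}{r_t}+\pi\varepsilon^2w_0+\theta\nu\right].
$$

The proof is in Appendix B. The sample sizes are specified in Appendices D and E. In robust mode, $n$ is chosen from a pilot estimate of $V$.

### 4.3 Sample reuse and curves

Algorithm 1 selects its queries without reference to $f$ or $\ell$. The same labels can therefore be used for any classifier and bounded loss chosen independently of them.

They also suffice for all thresholds of a score simultaneously. After symmetrization and sorting by score, the errors in the true-positive masses are controlled by partial sums with independent random signs. Doob's $L^2$ inequality bounds the conditional expected squared maximum error by $16V/n$. Multiplying $n$ by a constant thus gives uniform error $\varepsilon$ for the recall and F1 curves. The same holds for precision at every threshold that selects mass at least $\pi$.

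## 5 A lower bound for counting needles

The following result shows that no dependence among the labels of a haystack can make all of its sublists easy to count.

**Proposition 6 (Counting).** *There is an absolute constant $\gamma\in(0,1)$ with the following property. Let $1\le\lambda\le k$, and let $M$ be an integer with $\max\{20\lambda,1/\gamma\}\le M\le s_k^b$. Then there is a list of at most $M$ points on which the following task requires more than $\gamma M$ queries: for every $h\in\mathcal H$ with at most $\lambda/\gamma$ needles in the list, estimate their number to within $\gamma\sqrt\lambda$ with probability at least $2/3$.*

The proof, in Appendix C, has three main ideas. First, an entropy argument shows that on a random sublist many labels remain uncertain even when all the others are known. Second, this uncertainty forces the posterior covariance to have a large spectral tail after a small number of queries, on average over the answers. Third, a random signed count captures these tails for every possible query history at once. A signed count is the difference of two ordinary counts, so some ordinary count must be hard.

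## 6 Related work

Importance sampling for F-measures was studied by Sawade et al. [19], with adaptive proposals in [15, 16, 17]. Learned predictors are used for evaluation by Kossen et al. [12], and are combined with sampled corrections in active statistical inference [20, 22]. Carpentier and Munos [3] give finite-sample minimax results for stratified sampling. Li and Simchi-Levi [13] obtain efficiency bounds and sharp rates for sequential designs under nuisance-rate conditions. To our knowledge, no earlier result characterizes the cost of evaluation for every class of labelings, even with balanced classes.

Approximating an integrand and then sampling the residual is classical. So is the $\sqrt k$ lower bound obtained from $k$ independent perturbations. Both go back at least to Bakhvalov [1]. Godambe and Joshi [6] bound the variance of unbiased estimators under independent labels. Proposition 6 requires neither independence nor unbiasedness.

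In active learning, Hanneke and Yang [8] bound minimax label complexity using the VC dimension and the star number. Example 3 shows that these do not determine the cost of evaluation. Jiang [10] finds a similar insufficiency for prediction with abstention.

The closest result for arbitrary label classes is due to Brakensiek and Guruswami [2]. On an unweighted pool of size $m$, they show that $O(\mathrm{NRD}\cdot\log^6m/\varepsilon^2)$ fixed, weighted positions determine the number of positives to relative error $\varepsilon$. Here NRD is the star number centered at the all-negative labeling, and their proof also uses entropy. Their guarantee is deterministic and holds at all prevalences. Ours permits adaptivity and randomness, has no dependence on pool size, and gives matching bounds at each prevalence. Our bound on $w_0$ in Appendix D is a weighted version of their Lemma 3.3.

Our predictor uses the one-inclusion graph and leave-one-out analysis of Haussler, Littlestone and Warmuth [9], which Long [14] extended to noisy labels. Recursing on undecided points is standard in active learning [5, 11]. Zhang and Chaudhuri [21] allow the intermediate predictors to make errors. What we add to these methods is the control of errors by haystack numbers in Lemma 4, together with the proposal (3).

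## 7 Conclusion

We have characterized the worst-case label complexity of estimating recall and F1 score under any class of binary labelings, in the setting of Section 2.1. The bounds match up to a factor $O(\log(1/\varepsilon))$. For robust procedures they match up to absolute constants once the imbalance is sufficiently extreme. Prediction followed by importance sampling attains them.

A particular pool may be much easier than the worst case, and our markings may be expensive to compute. We also treat oracle noise as misspecification. Characterizing the cost under models of the conditional probabilities themselves is not addressed here.

## A Proof of Lemma 4

Fix $b$ and write $\kappa_b=\kappa_b(r)$. The *hay end* of an edge is the endpoint with label $b$ in the differing position. The other endpoint is the *needle end*. Let $z(y)$ be the number of positions labeled $b$ in $y$, and put

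$$a(y)=3z(y)/4+m/16.$$

We construct a set of edges $E_b$ with three properties:

1. Each $y$ is the hay end of at most $a(y)$ edges outside $E_b$.
2. Each $y$ is the needle end of at most $C(j+\kappa_b)$ edges in $E_b$.
3. Every edge in $E_b$ has a hay end with $z>m/4$.

First discard all edges whose hay end has $z\le m/4$. This respects property 1, since then $z\le a$. Put $k=\max\{\kappa_b+1,25j\}$ and $K=k+j$.

If $k>r/20$, put all remaining edges in $E_b$. Here $k>1$, so $j+\kappa_b\ge1$. Thus $m<160k\le C(j+\kappa_b)$, which gives property 2.

Now suppose $k\le r/20$. Since $k>\kappa_b$, we have $s_k^b<r$. Apply the following rules for as long as possible.

- If $y$ is the hay end of between 1 and $a(y)$ remaining edges, discard them.
- If $y$ is the needle end of between 1 and $K-1$ remaining edges, move them into $E_b$.

Each vertex is treated at most once by each rule, and $K-1\le\kappa_b+26j$. So the three properties hold if no edges remain. Suppose some do. Then every remaining hay end $y$ has more than $a(y)$ remaining edges in that role, and every remaining needle end has at least $K$. We derive a contradiction.

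**Alternating walks.** Start from a remaining hay end. Let $B$ be its set of positions labeled $b$, and put $z=|B|>2r$. We walk along remaining edges, alternately creating a needle inside $B$ and removing a needle outside $B$.

After $l<K$ pairs of steps, we are at a hay end with exactly $z$ background positions, of which $l$ lie outside $B$. Since $K\le m/16$, at least $3z/4$ of its remaining edges create a needle in $B$. Follow any of them. If $l+1<K$, the resulting needle end has only $l+1$ needles in $B$, so one of its at least $K$ edges removes a needle outside $B$. Follow that edge and continue.

This produces at least $(3z/4)^K$ ordered $K$-tuples of distinct positions. Hence at least a $(3/4)^K$ fraction of the $K$-subsets of $B$ occur as the needles in $B$ of a member of $\mathcal Y_j$.

**Removing the tolerance.** Call a $k$-subset of $B$ *nearly realized* if some $h\in\mathcal H$ has needles at all of its positions, and at most $2j$ other needles in $B$. Each $K$-set found above differs in at most $j$ positions from the needles in $B$ of some $h\in\mathcal H$. It therefore contains a nearly realized $k$-set. A union bound over the $k$-subsets of a uniform $K$-set shows that the fraction of nearly realized $k$-sets is at least $(3/4)^K/\binom Kj$.

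Choose a uniform $r$-subset $W$ of $B$, and then a uniform $k$-subset $S$ of $W$. The set $S$ is uniform among the $k$-subsets of $B$. Given $S$, the probability that $W$ avoids any specified $2j$ or fewer other positions is at least

$$\big((z-r-2j)/z\big)^{2j}\ge9^{-j},$$

because $r<z/2$ and $j\le r/500$. Also $\binom Kj(1/5)^j(4/5)^k\le1$. So the expected fraction of realized $k$-sets in the sublist $W$ is at least

$$
\frac{(3/4)^{k+j}\,9^{-j}}{5^j(5/4)^k}=(3/5)^k\,60^{-j}\ge2^{-k}.
$$

The last step uses $k\ge25j$ and $(6/5)^{25}>60$. Some $W$ is therefore a $k$-needle haystack of size $r$, contradicting $s_k^b<r$.

**The marking.** Predict 0 on $E_0$, predict 1 on $E_1\setminus E_0$, and abstain elsewhere. Summing property 1 over both backgrounds gives at most $3m/4+m/8$ abstentions at each vertex. Property 2 bounds the mistakes. By property 3, the needle end of an edge in $E_1$ has at least $m/4$ ones. ∎

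## B Proof of Proposition 5

**One stage.** Condition on the history before stage $t$, and suppose $w_t>0$. Insert a fresh labeled draw from $p(\cdot\mid U_t)$ at slot $I$. The resulting list of $m$ labeled points is i.i.d. and independent of $(I,j)$. Let $y$ be its label vector.

In trusting mode, Lemma 4 shows that the probability of making a prediction at the inserted point is at least $1/8$. In robust mode, symmetry with the pilot sample shows that $y\in\mathcal Y_{j-1}$ with probability at least $1/2$. All $m$ neighbors of $y$ then lie in $\mathcal Y_j$, and at least $m/8$ of the corresponding edges carry predictions. In either mode,

$$\mathbb E[w_{t+1}\mid\text{history}]\le\tfrac{15}{16}w_t.\tag{5}$$

A wrong prediction occurs only if $y\in\mathcal Y_j$ and its edge in direction $I$ is a mistake. In robust mode, $\mathbb Ej\le1+m\nu/w_t$.

The count $|y|$ is binomial, with success probability at most $\min\{1,2\pi/w_t\}\le3\pi/(\pi+w_t)$. Since $m\ge160$, Markov's inequality for the fourth factorial moment gives

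$$\Pr(|y|\ge m/4)\le C\pi^4/(\pi+w_t)^4.$$

Let $e_t=\Pr_{X\sim p}(X\in U_t\setminus U_{t+1},\ Y\ne\hat y(X))$ be the error mass committed at stage $t$. Averaging the mistake bound of Lemma 4 over $I$ gives

$$
\mathbb E[e_t\mid\text{history}]\le C\left[w_t\frac{\kappa_0(r_t)+\theta}{r_t}+\theta\nu+\frac{\kappa_1(r_t)}{r_t}\frac{w_t\pi^4}{(\pi+w_t)^4}\right].\tag{6}
$$

**Summing over stages.** In the sums below we omit stages with $w_t=0$. Since $\psi$ is decreasing, the normalizing constant in (3) is at most $1+\int_0^1\psi\le4$. Hence $p/q\le4$. Since $\hat y=0$ on $U_T$,

$$V\le4\sum_{t<T}\frac{e_t}{\psi(w_t)}+8\pi w_T.\tag{7}$$

By (5), $\mathbb Ew_t\le(15/16)^tw_0$, and in particular $\mathbb Ew_T\le\varepsilon^2w_0$.

For the first term of (6), use $1/\psi\le1$. For the second, use $1/\psi(w)\le\sqrt w$ and $\sum_t\mathbb E\sqrt{w_t}\le C$. For the third, use $1/\psi(w)\le(\pi+w)^2/\pi$. It remains to show that

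$$\mathbb E\sum_{t<T}\frac{w_t\pi^2}{(\pi+w_t)^2}\le16\pi.\tag{8}$$

The function $\phi(w)=\pi w/(\pi+w)$ is increasing, concave and at most $\pi$. By (5) and Jensen's inequality,

$$
\mathbb E[\phi(w_t)-\phi(w_{t+1})\mid\text{history}]\ge\phi(w_t)-\phi(\tfrac{15}{16}w_t)\ge\frac{w_t}{16}\frac{\pi^2}{(\pi+w_t)^2}.
$$

Telescoping proves (8). Substituting these bounds into (7) proves the proposition. ∎

## C Proof of Proposition 6

We use the Hanson–Wright inequality [18]. For a symmetric matrix $A$ and a vector $\sigma$ of independent uniform signs,

$$
\Pr(|\sigma^\top A\sigma-\operatorname{tr}A|>u)\le2\exp\big(-c\min\{u^2/\|A\|_F^2,\ u/\|A\|\}\big).
$$

Increasing $k$ if necessary, we may assume there is a haystack with exactly $k$ needles and size at least $M$. Passing to a uniformly random sublist does not decrease the expected fraction of realized $k$-sets. So there is a $k$-needle haystack of size $m=\max\{M,20k\}$. Put $\rho=k/m$. Then $\rho\le1/20$ and $\rho M\ge\lambda$.

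Let $y\in\{0,1\}^m$ be the indicator of a uniformly random realized $k$-set.

**Step 1: many positions remain uncertain.** Let $W$ be an independent uniform set of $\lceil M/2\rceil$ positions. For $i\in W$, put

$$t_i=\Pr(y_i=1\mid W,\,y_{W\setminus\{i\}}).$$

Call $i$ *open* if $\rho/100\le t_i\le0.99$. We claim that a uniform member of $W$ is open with probability at least $1/128$.

Write $H(\cdot)$ for binary entropy. Let $H_l$ be the entropy of a uniformly chosen coordinate of $y$ given $l$ other uniformly chosen coordinates, averaged over these choices. The sequence $H_l$ is nonincreasing, and $H_0\le H(\rho)\le\rho\log(e/\rho)$. For $l=|W|-1\le m/2$, the chain rule and the haystack property give

$$m\rho\log\frac1{2\rho}\le\sum_{i<m}H_i\le\frac m2(H_0+H_l).$$

For a uniform $i\in W$ it follows that

$$\mathbb EH(t_i)\ge\rho(\log(1/\rho)-2.39),\qquad\mathbb Et_i=\rho.$$

Thus $F(t)=H(t)-t(\log(1/\rho)-2.6)$ satisfies $\mathbb EF(t_i)\ge0.21\rho$. On the other hand:

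- For all $t$, we have $F(t)\le\log(1+e^{2.6}\rho)\le14\rho$.
- For $t\le\rho/100$, we have $F(t)\le t(\log(\rho/t)+3.6)\le0.1\rho$.
- For $t\ge0.99$, we have $F(t)<0$, because $H(t)<0.06$ and $\log(1/\rho)>2.99$.

The probability of being open is therefore at least $0.11/14>1/128$.

**Step 2: thinning the needles.** Put $\tau=\lambda/(\rho M)\le1$. Delete each needle position from $W$ independently with probability $1-\tau$, and call the remaining set $W'$.

Given $(W,W')$ and the other labels in $W'$, a position $i\in W'$ is a needle with probability

$$\frac{\tau t_i}{1-t_i+\tau t_i}\in[\tau t_i,\,t_i].$$

If $i$ is open, its conditional variance is thus at least $v=\lambda/(10^4M)$.

Given $W$ and $y_{W\setminus\{i\}}$, an open position survives with probability at least $0.01$. So the number $O$ of open positions in $W'$ satisfies

$$\mathbb EO\ge aM,\qquad a=1/25600.$$

The number $B$ of needles in $W'$ is a thinned hypergeometric variable. It satisfies $\mathbb EB\le\lambda$ and $\mathbb E[B(B-1)]\le\lambda^2$, so $\mathbb EB^2\le2\lambda^2$.

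**Step 3: a signed count is hard.** Give the positions of $W'$ independent uniform signs $\sigma_i$, and put $S=\sum_{i\in W'}\sigma_iy_i$. We show that there are absolute constants $c_1,c_2>0$ such that, for $M$ above an absolute constant,

$$\mathbb E(\hat S-S)^2\ge c_2\lambda\tag{9}$$

for every procedure that knows $(W,W',\sigma)$ and queries at most $n=\lfloor c_1M\rfloor$ positions of $W'$.

Condition on $(W,W')$, and restrict $y$ to $W'$. A *cell* is an event of positive probability that specifies at most $n$ labels. There are at most $(2eM/n)^n$ cells. Put $g=\lfloor aM/8\rfloor$. For a cell $E$, let $\Sigma_E$ be the covariance of $y$ given $E$, and let $D_E$ be the sum of all but its $g$ largest eigenvalues.

Let $\Pi$ project onto the eigenvectors counted in $D_E$. Then

$$D_E=\sum_i\operatorname{Var}((\Pi y)_i\mid E),\qquad\sum_i(1-\Pi_{ii})\le g.$$

If $i$ is not one of the positions specified by $E$, conditioning further on all the other labels gives

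$$\operatorname{Var}((\Pi y)_i\mid E)\ge v\,\Pi_{ii}^2\Pr(i\text{ is open}\mid E).$$

Since $0\le\Pi_{ii}\le1$ and $1-\Pi_{ii}^2\le2(1-\Pi_{ii})$, we obtain

$$D_E\ge v\big(\mathbb E[O\mid E]-n-2g\big).\tag{10}$$

Suppose $D_E>0$. Form a matrix $A$ by capping the eigenvalues of $\Sigma_E$ at the $g$-th largest. Then $0\preceq A\preceq\Sigma_E$, and

$$\operatorname{tr}A\ge\max\{D_E,\,g\|A\|\},\qquad\|A\|_F^2\le\|A\|\operatorname{tr}A.$$

The Hanson–Wright inequality gives

$$\Pr\nolimits_\sigma(\sigma^\top\Sigma_E\sigma<D_E/2)\le2e^{-cg}.$$

This also holds trivially if $D_E=0$.

Choose $c_1\le a/4$ so small that $2(2eM/n)^ne^{-cg}\le1/2$ for all large $M$. With probability at least $1/2$ over $\sigma$, every cell then satisfies $\sigma^\top\Sigma_E\sigma\ge D_E/2$.

Fix such a $\sigma$ and the procedure's random seed. The leaves of its decision tree that have positive probability form a partition into cells. By (10), its mean squared error is at least

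$$\sum_E\Pr(E)\,\sigma^\top\Sigma_E\sigma\ge\frac v2\big(\mathbb E[O\mid W,W']-n-2g\big).$$

The error is nonnegative for every $\sigma$. Averaging over $\sigma$ and then over $(W,W')$ gives at least $(v/4)(aM-n-2g)\ge vaM/8$. This proves (9).

**Step 4: an ordinary count is hard.** Suppose the task in the proposition can be solved with at most $\gamma M$ queries on every list of at most $M$ points. Apply these procedures to the two sublists of $W'$ with signs $+1$ and $-1$. Take the median of $J$ runs on each, subtract, and clip the result to $[-L\sqrt\lambda,L\sqrt\lambda]$.

For any $\delta>0$, we can choose $J=J(\delta)$ so that, whenever $B\le\lambda/\gamma$, both medians are within $\gamma\sqrt\lambda$ of their targets with probability at least $1-\delta$. Markov's inequality gives $\Pr(B>\lambda/\gamma)\le\gamma$. Also $\mathbb ES^4\le3\mathbb EB^2\le6\lambda^2$.

If $|S|\le L\sqrt\lambda$, clipping cannot increase the error, and the squared error is at most $4L^2\lambda$. Otherwise the squared error is at most $4S^2\le4S^4/(L^2\lambda)$. Therefore

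$$\mathbb E(\hat S-S)^2\le\big(4\gamma^2+4L^2(\delta+\gamma)+24/L^2\big)\lambda.$$

Choose $L$ large, then $\delta$ small, and then $\gamma$ small, so that the coefficient is below $c_2$ and $2J\gamma\le c_1$. Decrease $\gamma$ further so that $M\ge1/\gamma$ is large enough for Step 3. This contradicts (9). ∎

## D Proof of Theorem 1

Write $\pi_0=\pi$ and $\pi_1=1$. Then $\Lambda$ is the largest of the terms

$$\Lambda_{k,b}=\min\{s_k^b,\ \sqrt k/(\pi_b\varepsilon)\},\qquad1\le k\le\varepsilon^{-2},\quad b\in\{0,1\}.$$

We take $\varepsilon_0=\min\{\gamma^2/9,1/40\}$, with $\gamma$ from Proposition 6.

**Upper bound.** If $\Lambda\ge1/(2\pi\varepsilon^2)$, passive sampling suffices. Otherwise, every integer $r>\Lambda$ with $r\ge20$ satisfies

$$\kappa_b(r)\le(\pi_b\varepsilon r)^2,\qquad b\in\{0,1\}.\tag{11}$$

To see this, suppose $\kappa_b(r)\ge1$ and put $k=\min\{\kappa_b(r),\lfloor\varepsilon^{-2}\rfloor\}$. Then $s_k^b\ge r>\Lambda$, so $\sqrt k/(\pi_b\varepsilon)\le\Lambda<r$. This proves (11) if $k=\kappa_b(r)$. In the other case, $\Lambda\ge1/(2\pi_b\varepsilon^2)$. That is excluded for $b=0$. For $b=1$ it gives $\kappa_1(r)\le r/20\le\varepsilon^2r^2$.

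Run Algorithm 1 in trusting mode with every $r_t$ equal to $r=\lfloor\Lambda\rfloor+20$. We claim that $w_0\le2\pi r$.

Take a minimal cover of $U_0$ by positive sets of hypotheses of prevalence at most $2\pi$. Each set in the cover has a point that lies in no other. If there are at least 20 sets, these points form a one-needle haystack on background 0. Hence $w_0\le2\pi\max\{19,s_1^0\}$, which proves the claim if $s_1^0\le r$. If $s_1^0>r$, then $\Lambda_{1,0}<r$ forces $r>1/(\pi\varepsilon)$, and the claim follows from $w_0\le1$.

Proposition 5 and (11) now give $\mathbb EV\le C\pi^2\varepsilon^2r$. Take $n$ to be a sufficiently large constant multiple of $r$. Chebyshev's inequality and (2) show that the estimate is accurate. The number of labels is at most $8rT+n\le C(\Lambda+1)\log(1/\varepsilon)$.

**Lower bound.** Fix a nonzero term $\Lambda_{k,b}$. It is at least $k$, since $s_k^b\ge20k$ and $k\le\varepsilon^{-2}$. Set

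$$
\alpha=(\gamma^2/720)^2,\qquad\lambda=\max\{1,\alpha k\},\qquad M=\lfloor40\alpha\Lambda_{k,b}\rfloor,\qquad u=\frac{9\pi\varepsilon}{\gamma\sqrt\lambda}.
$$

If $M<\max\{20,1/\gamma\}$, the term is bounded by an absolute constant and there is nothing to prove. Otherwise $M\ge20\alpha\Lambda_{k,b}$, so $20\lambda\le M\le s_k^b$ and Proposition 6 applies.

Form a pool by giving mass $u$ to each entry of the resulting list, an additional mass $\pi$ to $x^+$, and the remaining mass to $x^-$. Our choices give

$$
Mu\le\frac{\gamma\pi}{2\pi_b},\qquad\frac{\lambda u}{\gamma}\le\frac{9\pi\max\{\varepsilon,\sqrt\alpha\}}{\gamma^2}\le\pi.
$$

The first inequality shows that the remaining mass is nonnegative. Every $h\in\mathcal H$ with at most $\lambda/\gamma$ needles in the list is admissible. This follows from the second inequality when $b=0$, and from the first when $b=1$.

Let $f$ be the indicator of $x^+$, and put $p_+=p(x^+)\in[\pi,\mu]$. The recall is $p_+/\mu\in[1/2,1]$, and the F1 score is $2p_+/(\mu+p_+)\in[2/3,1]$. Clipping an $\varepsilon$-accurate estimate to the relevant interval and inverting recovers $\mu$ to within $9\pi\varepsilon$.

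The list has $(\mu-\pi)/u$ positive entries. We therefore recover its number of needles to within $9\pi\varepsilon/u=\gamma\sqrt\lambda$. Queries to $x^\pm$ have known answers, so Proposition 6 gives $N>\gamma M\ge c\Lambda_{k,b}$. ∎

## E Proof of Theorem 2

**Choosing the final sample size.** Run the first three steps of Algorithm 1 in robust mode, and put $A=2000$. Label $\lceil A/(\pi\varepsilon)\rceil$ draws from $q$. Let $\hat V$ be their average of $(p/q)^2\mathbf 1\{Y\ne\hat y\}$.

This variable lies in $[0,16]$ and has conditional mean $V$, so its conditional variance is at most $16V$. If $V\ge\pi\varepsilon$, Chebyshev's inequality gives $\Pr(\hat V<V/2)\le64/A$. Thus, in all cases, $V\le2\hat V+\pi\varepsilon$ with probability at least $1-64/A$.

Apply (4) to a fresh sample of size

$$n=\big\lceil A(2\hat V+\pi\varepsilon)/(\pi\varepsilon)^2\big\rceil.$$

On the preceding event, each $\hat R_i$ errs by more than $\pi\varepsilon/8$ with probability at most $64/A$. By (2), the procedure succeeds with probability at least $0.9$ for every admissible oracle. Its expected number of labels is at most

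$$C\left(\sum_{t<T}r_t+\frac1{\pi\varepsilon}+\frac{\mathbb EV}{\pi^2\varepsilon^2}\right).\tag{12}$$

**Upper bound.** If $\Lambda\ge1/(2\pi\varepsilon^2)$, use passive sampling. Otherwise take

$$r_t=\lfloor\Lambda\rfloor+20+\big\lceil(31/32)^t/(\pi\varepsilon)\big\rceil.$$

Then $\sum_t(15/16)^t/r_t\le31\pi\varepsilon$, and $r_0\ge\max\{r_t,1/(\pi\varepsilon)\}$. Proposition 5 and (11) give

$$\mathbb EV\le C(\pi^2\varepsilon^2r_0+\nu).$$

Also $\sum_tr_t\le C(\Lambda\log(1/\varepsilon)+1/(\pi\varepsilon))$. Substituting into (12) proves the bound. None of these choices depends on $\nu$.

**Lower bound.** Consider a robust procedure whose expected cost is at most $n$ whenever the misspecification is at most $\nu$. Stop it if it tries to exceed $12n$ queries. It then succeeds with probability at least $7/12$ for every admissible oracle in $\mathcal H$. Taking the median of a constant number of runs gives $N\le Cn$. By Theorem 1,

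$$n\ge c\Lambda-C.\tag{13}$$

Next consider the pool with mass $\pi$ at $x^+$ and $1-\pi$ at $x^-$, and let $f$ be the indicator of $x^+$. Compare two oracles with $\eta(x^+)=1$, and with $\eta(x^-)$ equal to

$$\beta=\frac{\nu}{1-\pi}\qquad\text{or}\qquad\beta'=\frac{\nu+10\pi\varepsilon}{1-\pi}.$$

Both are admissible, the first has misspecification $\nu$, and $\beta'\le3/4$. Their recalls differ by at least $5\varepsilon/2$, and their F1 scores by at least $20\varepsilon/9$. A robust procedure must therefore distinguish them with probability at least $2/3$.

Each query contributes relative entropy at most

$$
\mathrm{kl}(\beta,\beta')\le\frac{(\beta'-\beta)^2}{\beta'(1-\beta')}\le\frac{800\pi^2\varepsilon^2}{\nu+\pi\varepsilon}.
$$

The chain rule and data processing give $n\,\mathrm{kl}(\beta,\beta')\ge\mathrm{kl}(2/3,1/3)$. Hence

$$n\ge c\left(\frac1{\pi\varepsilon}+\frac{\nu}{\pi^2\varepsilon^2}\right).$$

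Combining this with (13) proves the lower bound. The additive constant is absorbed because $1/(\pi\varepsilon)\ge1$. ∎

## F Proof of Corollary 3

If $d_0\ge1$, take $k=\min\{d_0,\lfloor\varepsilon^{-2}\rfloor\}$ in (1). This gives $\Lambda\ge c\min\{\sqrt{d_0},1/\varepsilon\}/(\pi\varepsilon)$. All the lower bounds now follow from Theorems 1 and 2.

If $d_0\ge\varepsilon^{-2}$, passive sampling gives the upper bounds. Otherwise $r_*=s_{d_0+1}^0+20$ is finite, and $\kappa_0(r)\le d_0$ for every $r\ge r_*$. Run the robust procedure of Appendix E with

$$
r_t=r_*+\big\lceil(31/32)^tn_*\big\rceil,\qquad n_*=\frac{\sqrt{d_0+1}}{\pi\varepsilon}.
$$

Since $\kappa_1(r)\le r/20$, Proposition 5 gives, for $\pi\le\varepsilon$,

$$
\mathbb EV\le C\Big(\frac{d_0+1}{n_*}+\pi^2+\pi\varepsilon^2+\nu\Big)\le C(\pi^2\varepsilon^2n_*+\nu).
$$

By (12), the expected cost is at most $C(r_*T+n_*+\nu/(\pi\varepsilon)^2)$. For all sufficiently small $\pi$ we have $r_*T\le n_*$, which proves the upper bound on $N^*$.

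When $\nu=0$, stopping this procedure at ten times its expected-cost bound leaves success probability at least $0.8$. This proves the upper bound on $N$ for $d_0\ge1$.

Finally, if $d_0=0$, then $\Lambda\le\max\{s_1^0,\varepsilon^{-2}\}<\infty$ for every $\pi$. Theorem 1 shows that $N$ is bounded uniformly in $\pi$. ∎
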